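\documentclass[aps,twocolumn,pra]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Maximum-likelihood quantum tomography without step-size control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diluted $R\rho R$ algorithm is guaranteed to raise the likelihood only if its step is short enough for the data at hand. We show that a second-order correction, essentially an average over a phase, removes this restriction. In any dimension and for any data, the corrected iteration is monotonic for every value of the dilution parameter. For every finite value, it converges from any full-rank state to a maximum-likelihood state, which may be singular and need not be unique. A parameter-free version has the largest guaranteed gain among all updates computed from $\rho$ and $R$. For a qubit, we prove that the uncorrected iteration also converges for every finite value of the parameter, and we find all data on which the undiluted algorithm fails.
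\end{abstract}

\maketitle

\section{Introduction.}

Maximum-likelihood (MaxLik) tomography estimates a quantum state by the density matrix under which the recorded data are most probable \cite{hradil}. The estimate is always physical, but it has to be computed iteratively.

The classical version of this problem is solved by expectation-maximization \cite{cover,vardi}. That algorithm needs no step size, raises the likelihood in every iteration, and converges to a maximizer. It has proved difficult to keep all three properties in the quantum case.

The widely used $R\rho R$ algorithm \cite{lvovsky} has no step size, but it can cycle. \v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{rhkl} therefore diluted it with a parameter $\epsilon$. They proved that the likelihood does not decrease if $\epsilon$ is small enough at each step. They also gave a convergence argument that assumes a unique MaxLik state and an exact line search for $\epsilon$. Gon\c{c}alves \textit{et al.} \cite{goncalves} replaced the exact search by backtracking. Oberender \cite{oberender} observed that both arguments identify the limit points only as fixed points, and constructed fixed points that are not optimal.

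Other iterations have part of what is wanted. The exponentiated gradient method converges with a line search \cite{licevher}. Lin, Cheng and Li \cite{lin} iterate $\rho\mapsto\exp(\ln\rho+\ln R)$, with normalization, and bound the error of the averaged iterate by $(\ln d)/k$ after $k$ steps in dimension $d$. We show below that their step can lower the likelihood. Murk \textit{et al.} \cite{murk} recently proved that the Petz update $\rho\mapsto\rho^{1/2}R\rho^{1/2}$ is monotonic, but they report that it can converge to a boundary state that is not optimal.

In this paper we give an iteration with all three properties; we know of no earlier one. It agrees with the diluted iteration to first order in $\epsilon$. Its guarantees hold for every fixed finite $\epsilon$, with no line search and no assumption on the rank or uniqueness of the solution. We then return to the original iteration and determine exactly when it converges for a qubit. This addresses, in dimension two, the question of overshoot left open in Ref.~\cite{rhkl}.

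\section{The diluted iteration.}\label{sec:setup}

Let $\Pi_j\ge0$, $j\ge1$, be the finitely many nonzero measurement operators whose outcomes were observed. Their relative frequencies $f_j>0$ are treated as real numbers with sum one. We assume that $\sum_j\Pi_j$ is positive definite. Otherwise one restricts the Hilbert space to the support of this sum, which carries every MaxLik state. The dimension $d$ is finite, and the measurement need not be tomographically complete.

With $p_j=\Tr(\Pi_j\rho)$, the log-likelihood per sample and its gradient are
\begin{equation}
\ell(\rho)=\sum_jf_j\ln p_j,\qquad R(\rho)=\sum_j\frac{f_j}{p_j}\Pi_j .
\end{equation}
Wherever $\ell$ is finite, $R>0$ and $\Tr(R\rho)=1$. We write $\ell_*$ for the maximum of $\ell$ over density matrices. The function $\ell$ is concave, and its derivative at $\rho$ towards a state $\tau$ is $\Tr(R\tau)-1$. Hence
\begin{equation}\label{opt}
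\rho\text{ is a MaxLik state}\iff R(\rho)\le\id .
\end{equation}
This implies the extremal equation $R\rho=\rho$, but for singular $\rho$ it is a stronger condition. We measure the violation of the extremal equation by $v\ge0$, where
\begin{equation}
v^2=\Tr[\rho(R-\id)^2]=\Tr(R\rho R)-1 .
\end{equation}

The diluted iteration is
\begin{equation}\label{diluted}
\rho^{(k+1)}=\N[M\rho^{(k)}M],\qquad M=\frac{\id+\epsilon R}{1+\epsilon}.
\end{equation}
Here $R=R(\rho^{(k)})$, and $\N$ divides by the trace. We also use $t=\epsilon/(1+\epsilon)$, so that $M=\id+t(R-\id)$. The $R\rho R$ algorithm is the case $\epsilon=\infty$, or $t=1$.

According to Ref.~\cite{rhkl}, one step changes $\ell$ by $2\epsilon v^2+O(\epsilon^2)$. The remainder cannot be controlled uniformly. The map (\ref{diluted}) takes pure states to pure states, so it can rotate the state into the null space of an observed $\Pi_j$. In Sec.~\ref{sec:ex} we show that this can happen for every $\epsilon$. A safe step must therefore decohere the state slightly as it rotates it.

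\section{The phase-averaged iterative algorithm.}\label{sec:main}

For a positive definite matrix $W$, define the completely positive map
\begin{equation}\label{T}
\T_W(Y)=\int_0^\infty(W^{-1}+u)^{-1}\,Y\,(W^{-1}+u)^{-1}\,du .
\end{equation}
It is the derivative of the matrix logarithm at $W^{-1}$, familiar from Lieb's triple-matrix inequality \cite{lieb}. It is self-adjoint with respect to the trace and preserves positive definiteness. If $Y$ commutes with $W$, then $\T_W(Y)=WY$. In an eigenbasis of $W$, with eigenvalues $w_a$,
\begin{equation}\label{entries}
[\T_W(Y)]_{ab}=w_aw_b\,\frac{\ln w_a-\ln w_b}{w_a-w_b}\,Y_{ab},
\end{equation}
where the factor is read as $w_a$ when $w_a=w_b$. Sutter, Berta and Tomamichel \cite{sbt} showed that
\begin{equation}\label{phase}
\T_W(Y)=\int_{-\infty}^{\infty}\beta(s)\,W^{\frac{1+is}2}\,Y\,W^{\frac{1-is}2}\,ds ,
\end{equation}
with the probability density $\beta(s)=\frac{\pi}{2}(1+\cosh\pi s)^{-1}$. Thus $\T_{M^2}(\rho)$ is $M\rho M$ averaged over a random phase.

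We propose the iteration
\begin{equation}\label{new}
\rho^{(k+1)}=\N[\T_W(\rho^{(k)})],\qquad W=w\big(R(\rho^{(k)})\big),
\end{equation}
where, with $\mu=1+t(r-1)$,
\begin{equation}\label{weight}
w(r)=\begin{cases}\mu^2,& r\le1,\\ 2\mu-1,& r\ge1.\end{cases}
\end{equation}
In words, $W$ is $M^2$ with the quadratic term dropped on the eigenvalues above one. The function $w$ is positive, strictly increasing and continuously differentiable for $r>0$, and $w(1)=1$. By Eq.~(\ref{entries}), the updates (\ref{diluted}) and (\ref{new}) differ only at second order in $t(R-\id)$. The additional work is one diagonalization of $R$ and a change of basis.

The following statements hold in every dimension and for every data set.

\begin{itemize}
\item[(a)] \emph{Let $0<\epsilon\le\infty$ and let $\ell(\rho^{(k)})$ be finite. The step (\ref{new}) strictly increases the likelihood unless $R\rho^{(k)}=\rho^{(k)}$, in which case it leaves the state unchanged. For finite $\epsilon$,}
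\begin{equation}\label{gain}
\ell(\rho^{(k+1)})-\ell(\rho^{(k)})\ge\frac{2\epsilon v^2}{(1+\epsilon)(1+\epsilon\|R\|)} .
\end{equation}

\item[(b)] \emph{For every fixed finite $\epsilon>0$ and every full-rank $\rho^{(0)}$, the sequence $\rho^{(k)}$ converges to a MaxLik state. The error $\ell_*-\ell(\rho^{(k)})$ is $O(k^{-1-\kappa})$ for some $\kappa>0$, and it decays geometrically if the limit has full rank.}

\item[(c)] \emph{The conclusions of (b) also hold for the parameter-free iteration}
\begin{equation}\label{em}
\rho^{(k+1)}=\T_R(\rho^{(k)}),
\end{equation}
\emph{whose step from $\rho$ gains at least $\Tr(\rho R\ln R)\ge v^2/(2\|R\|)$. This step is optimal: given $\rho>0$ and $R$, any other choice of the next state gains strictly less than $\Tr(\rho R\ln R)$ on some data set with the same $R(\rho)$.}
\end{itemize}

The bound (\ref{gain}) extends the first-order formula of Ref.~\cite{rhkl} to an inequality valid for all finite $\epsilon$. When $\rho$ and $R$ commute, Eq.~(\ref{em}) is classical expectation-maximization.

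We begin the proof with an inequality that holds for any $W>0$ commuting with $R=R(\rho)$:
\begin{equation}\label{key}
\sum_jf_j\ln\frac{q_j}{p_j}\ge\Tr(\rho R\ln W),\quad q_j=\Tr[\Pi_j\T_W(\rho)].
\end{equation}
Each $q_j$ is positive, because its integrand from Eq.~(\ref{T}) is non-negative and behaves as $p_j/u^2$ for large $u$. Put
\begin{equation}
\omega=R^{1/2}\rho R^{1/2},\qquad E_j=\frac{f_j}{p_j}R^{-1/2}\Pi_jR^{-1/2}.
\end{equation}
Then $\omega$ is a density matrix and $\sum_jE_j=\id$. Since $W$ commutes with $R$, we have $\T_W(\omega)=R^{1/2}\T_W(\rho)R^{1/2}$. Therefore
\begin{equation}\label{traces}
\Tr(E_j\omega)=f_j,\qquad\Tr[E_j\T_W(\omega)]=f_j\,\frac{q_j}{p_j}.
\end{equation}

Now let $X=\sum_j(p_j/q_j)E_j>0$. The logarithm is operator concave, which gives
\begin{equation}\label{two}
\sum_jE_j\ln\frac{p_j}{q_j}\le\ln X\le-\ln W+\T_W(X)-\id .
\end{equation}
The first inequality is Jensen's operator inequality \cite{hansen} for the resolution of the identity $\{E_j\}$. The second says that the logarithm lies below its tangent at $W^{-1}$, and uses $\T_W(W^{-1})=\id$. Take the trace of Eq.~(\ref{two}) against $\omega$. By Eq.~(\ref{traces}), the left side becomes $\sum_jf_j\ln(p_j/q_j)$. On the right,
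\begin{equation}
\Tr[\omega\T_W(X)]=\Tr[X\T_W(\omega)]=\sum_jf_j=\Tr\omega ,
\end{equation}
so only $-\Tr(\omega\ln W)=-\Tr(\rho R\ln W)$ remains. This proves Eq.~(\ref{key}).

Normalization subtracts $\ln\Tr(W\rho)\le\Tr(W\rho)-1$ from the log-likelihood. For $W=w(R)$ we obtain
\begin{align}
\ell(\N[\T_W(\rho)])-\ell(\rho)&\ge\Tr[\rho\,h(R)],\label{scalar}\\
h(r)&=r\ln w(r)-w(r)+1.\nonumber
\end{align}
It remains to bound a function of one real variable.

The weight (\ref{weight}) satisfies $\ln w\ge(w-1)/\mu$, with equality only at $r=1$. For $r<1$ this is the statement $2\ln\mu-\mu+1/\mu>0$. That expression vanishes at $\mu=1$ and has derivative $-(1-1/\mu)^2$. For $r>1$ it is the statement $\ln w-2(w-1)/(w+1)>0$. That expression vanishes at $w=1$ and has derivative $(w-1)^2/[w(w+1)^2]$.

We also have $r-\mu=(1-t)(r-1)$ and $w-1=t(r-1)(1+\min\{\mu,1\})$. Hence
\begin{equation}
h(r)\ge\frac{(w-1)(r-\mu)}{\mu}\ge\frac{2t(1-t)(r-1)^2}{\max\{\mu,1\}},
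\end{equation}
and the first inequality is strict for $r\ne1$. So $\Tr[\rho\,h(R)]>0$ unless $R\rho=\rho$, even when $t=1$. If $R\rho=\rho$, then $\T_W(\rho)=\rho$. Finally, $\max\{\mu,1\}\le\|M\|$ on the spectrum of $R$, which yields Eq.~(\ref{gain}). This proves (a).

For $w(r)=r$ no normalization is needed, since $\Tr\T_R(\rho)=\Tr(R\rho)=1$. Here $h(1)=h'(1)=0$ and $h''(r)=1/r$, so $h(r)\ge(r-1)^2/(2\max\{r,1\})$. Equation~(\ref{scalar}) then gives the gain stated in (c).

To prove optimality we use the idea behind the variational formula for the measured relative entropy \cite{bft}. Let $\tau$ be any proposed next state and put $Y=R^{1/2}\tau R^{1/2}$. For an arbitrary $X>0$ with spectral decomposition $X=\sum_jx_jP_j$, consider the data
\begin{equation}
\Pi_j=R^{1/2}P_jR^{1/2}/\|R\|,\qquad f_j=\Tr(P_j\omega)>0 .
\end{equation}
One unobserved outcome completes these operators to a measurement, and the data reproduce the given $R(\rho)$. Write $y_j=\Tr(P_jY)$. Applying $\ln z\le z-1$ to $z=x_jy_j/f_j$, we find that the gain of $\tau$ on these data is
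\begin{equation}
\sum_jf_j\ln\frac{y_j}{f_j}\le\Tr(XY)-\Tr(\omega\ln X)-1 .
\end{equation}
At $X=R^{-1}$ the right side equals $\Tr(\rho R\ln R)$. Its gradient with respect to $X$ at that point is
\begin{equation}
Y-\T_R(\omega)=R^{1/2}[\tau-\T_R(\rho)]R^{1/2}.
\end{equation}
Unless $\tau=\T_R(\rho)$, some nearby $X$ therefore gives a strictly smaller value, as claimed. The convergence statements in (b) and (c) are proved in Appendix~\ref{appA}.

The constants in (b) depend on the data and on the initial state. A bound independent of both can be added by using the method of Ref.~\cite{lin} as a safeguard. Let
\begin{equation}\label{lcl}
\tau_1=\id/d,\qquad\tau_{k+1}=\N[e^{\ln\tau_k+\ln R(\tau_k)}],
\end{equation}
and $\bar\tau_k=(\tau_1+\dots+\tau_k)/k$. Theorem~1 of Ref.~\cite{lin} states that $\ell_*-\ell(\bar\tau_k)\le(\ln d)/k$. (It is given for rational frequencies and extends to real ones by continuity.) Run this sequence beside the iteration in (b) or (c), and replace $\rho^{(k)}$ by $\bar\tau_k$ whenever that raises $\ell$ by more than $1/k$. Then
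\begin{equation}\label{uniform}
\ell_*-\ell(\rho^{(k)})\le\frac{1+\ln d}{k}\qquad\text{for all }k\ge1 .
\end{equation}
Appendix~\ref{appA} shows that only finitely many replacements occur. Monotonicity and all the conclusions of (b) are thus retained.

\section{The uncorrected iteration for a qubit.}\label{sec:qubit}

In dimension two the correction is needed for monotonicity, but not for convergence.

\begin{itemize}
\item[(d)] \emph{Let $d=2$, let $\rho^{(0)}$ have full rank, and fix $0<\epsilon\le\infty$. The iteration (\ref{diluted}) converges to a MaxLik state, with one exception: $\epsilon=\infty$, and each observed $\Pi_j$ is a multiple of one of two orthogonal rank-one projectors. In that case $\rho^{(2)}=\rho^{(0)}$, and the iteration converges only if it starts at a MaxLik state.}
\end{itemize}

The two-cycle found in Ref.~\cite{rhkl} for a single von Neumann measurement is therefore the only way in which the $R\rho R$ algorithm can fail for a qubit from a full-rank start.

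In place of the likelihood we use Hilbert's projective metric on full-rank states,
\begin{equation}
D(\rho,\tau)=\ln\frac{\lambda_{\max}(\rho^{-1}\tau)}{\lambda_{\min}(\rho^{-1}\tau)} .
\end{equation}
It makes the open Bloch ball into the Klein model of hyperbolic space, in which straight segments are shortest paths \cite{reeb}. Write a state and a small displacement as
\begin{equation}\label{frame}
\rho=AA^\dagger,\qquad\delta\rho=ASA^\dagger,\qquad S=x_0\id+\vec x\cdot\vec\sigma,
\end{equation}
where $\vec\sigma$ are the Pauli matrices. The length of the displacement is $2|\vec x|$, whichever factor $A$ is chosen.

We now show that the map (\ref{diluted}) never increases $D$. Dilution amounts to adding a trivial outcome. With $\Pi_0=\id$, $g_0=1-t$ and $g_j=tf_j$,
\begin{equation}
M=\sum_{j\ge0}\frac{g_j\Pi_j}{\Tr(\Pi_j\rho)} .
\end{equation}
In this form $\rho\mapsto M\rho M$ is homogeneous. Since $D$ ignores scale, we may omit the normalization and set $x_0=0$.

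Define Bloch vectors $\vec n_j$, with $|\vec n_j|\le1$, by
\begin{equation}
\omega_j=\frac{A^\dagger\Pi_jA}{\Tr(\Pi_j\rho)}=\frac{\id+\vec n_j\cdot\vec\sigma}2 ,
\end{equation}
and let $\vec m=\sum_jg_j\vec n_j$. The matrix $B=A^\dagger MA=(\id+\vec m\cdot\vec\sigma)/2$ is positive definite, so $|\vec m|<1$. The variation of $M$ is given by
\begin{equation}
A^\dagger\,\delta M\,A=-\sum_jg_j(\vec n_j\cdot\vec x)\,\omega_j .
\end{equation}
Use $A'=MA$ as the factor of the new state. The product rule gives $\delta(M\rho M)=A'S'A'^\dagger$, with
\begin{equation}
S'=S-\sum_jg_j(\vec n_j\cdot\vec x)\,(B^{-1}\omega_j+\omega_jB^{-1}).
\end{equation}
Since $B^{-1}=2(\id-\vec m\cdot\vec\sigma)/(1-|\vec m|^2)$, the traceless part of the last bracket is $2(\vec n_j-\vec m)\cdot\vec\sigma/(1-|\vec m|^2)$. Using $\sum_jg_j(\vec n_j-\vec m)=0$, we get
\begin{equation}\label{jac}
\vec x\,'=\vec x-2\Gamma\vec x,\quad
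\Gamma=\frac{\sum_jg_j(\vec n_j-\vec m)(\vec n_j-\vec m)^T}{1-|\vec m|^2}.
\end{equation}
The matrix $\Gamma$ is positive semidefinite, and
\begin{equation}\label{trG}
\Tr\Gamma=\frac{\sum_jg_j|\vec n_j|^2-|\vec m|^2}{1-|\vec m|^2}\le1 .
\end{equation}
Hence $|\vec x\,'|\le|\vec x|$. Integrating along a segment shows that the map is nonexpansive in $D$, for all data and all $\epsilon$. Appendix~\ref{appB} deduces (d) from this.

\section{Examples}\label{sec:ex}

First, take the cycling example of Ref.~\cite{rhkl}, in which $\ket0$ and $\ket1$ are observed with frequencies $1/3$ and $2/3$ and $\rho^{(0)}=\id/2$. The iteration (\ref{em}) reaches the MaxLik state $\mathrm{diag}(1/3,2/3)$ in one step. The iteration (\ref{new}) with $\epsilon=\infty$ gives the increasing values $\ell\approx-0.693$, $-0.677$, $-0.664$ at $k=0,1,2$.

Second, we show that no fixed $\epsilon$ makes the iteration (\ref{diluted}) monotonic for all data. Let
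\begin{equation}
K=\begin{pmatrix}1&1\\1&9\end{pmatrix}.
\end{equation}
For a unit vector $\ket\phi$ and a state $\rho$, consider the data
\begin{equation}\label{data}
\Pi_1=\frac{8\ket{\phi^\perp}\bra{\phi^\perp}}{\bra\phi K\ket\phi},\quad
\Pi_2=\frac{K\ket\phi\bra\phi K}{\bra\phi K\ket\phi},
\end{equation}
with $f_j=\Tr(\Pi_j\rho)/\Tr(K\rho)$. A common scale factor, which plays no role, makes these operators part of a measurement. Since $\det K=8$, we have $\Pi_1+\Pi_2=K$, and so $R(\rho)=K/\Tr(K\rho)$.

Choose $\rho=\ket0\bra0$ and $\ket\phi\propto[\id+t(K-\id)]\ket0=\ket0+t\ket1$. Both frequencies are positive. The diluted step leads to $\ket\phi\bra\phi$, whose likelihood is zero. By continuity, full-rank states near $\rho$ lose an arbitrarily large amount of log-likelihood.

Third, the same family shows that the step in Eq.~(\ref{lcl}) is not monotonic. Let $\rho=\N[\mathrm{diag}(1,e^{-L})]$ with $L$ large, and let $\tau=\N[e^{\ln\rho+\ln K}]$. The smaller eigenvalue of $\tau$ is $e^{-L+O(1)}$. Its leading eigenvector is $\ket\phi=\cos\alpha\ket0+\sin\alpha\ket1$, with $\alpha=b/L+O(L^{-2})$ and
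\begin{equation}
b=\bra0\ln K\ket1=\frac1{2\sqrt{17}}\ln\frac{5+\sqrt{17}}{5-\sqrt{17}}\approx0.284 .
\end{equation}
For the data (\ref{data}) built from this $\ket\phi$, the step takes $\rho$ to $\tau$. Outcome~1 has frequency $8\alpha^2+O(\alpha^3)$, and its probability is multiplied by $e^{-L+O(\ln L)}$. The probability of outcome~2 is multiplied by $1+2\alpha+O(\alpha^2)$. Therefore
\begin{equation}
\ell(\tau)-\ell(\rho)=\frac{2b(1-4b)}{L}+O\!\left(\frac{\ln L}{L^2}\right),
\end{equation}
which is negative for large $L$.

To conclude, the corrected diluted iteration is monotonic for every $\epsilon$ and converges to a MaxLik state for every finite $\epsilon$. For a qubit, the original iteration has the same convergence property. We have not proved convergence of the iteration (\ref{new}) at $\epsilon=\infty$, nor a data-independent rate without the safeguard.

\appendix

\section{Convergence of phase-averaged iterations}\label{appA}

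Let $w$ be either the weight (\ref{weight}) with finite $\epsilon$, or $w(r)=r$. A subscript $k$ denotes evaluation at $\rho^{(k)}$. The letters $c$ and $C$ denote positive constants independent of $k$. We first show that the iterates converge, following the standard scheme for analytic cost functions \cite{absil,attouch}, and then show that the limit is optimal.

All iterates lie in the compact set $\Omega$ of states with $\ell\ge\ell(\rho^{(0)})$. On $\Omega$ every $p_j$ is bounded away from zero, so the spectrum of $R$ stays in a compact interval $J\subset(0,\infty)$ containing $1$. The values $\ell_k$ increase to a limit $\ell_\infty$. Put $\Delta_k=\ell_\infty-\ell_k$. The gain bounds of Sec.~\ref{sec:main} give
\begin{equation}\label{A1}
\Delta_k-\Delta_{k+1}\ge c\,v_k^2 .
\end{equation}

Next we bound the length of a step. For $z=(1+is)/2$ and $r\in J$, we have $|w(r)^z-1|\le C(1+|s|)|r-1|$. In the Hilbert--Schmidt norm, therefore,
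\begin{equation}
\|(W^z-\id)\rho^{1/2}\|_2\le C(1+|s|)\,v .
\end{equation}
Also $\|W^z\rho^{1/2}\|_2^2=\Tr(W\rho)$ is bounded. By the Cauchy--Schwarz inequality, the trace norm of $W^z\rho W^{\bar z}-\rho$ is at most $C(1+|s|)v$. Averaging with Eq.~(\ref{phase}) gives $\|\T_W(\rho)-\rho\|_1\le Cv$. Normalization at most doubles this distance, so
\begin{equation}\label{A2}
\|\rho^{(k+1)}-\rho^{(k)}\|_1\le C\,v_k .
\end{equation}

The \L ojasiewicz inequality \cite{loja,absil} states that if $F$ is real analytic near $A_0$, then $|F(A)-F(A_0)|^\theta\le C\|\nabla F(A)\|$ in a neighborhood of $A_0$, for some $C$ and some $\theta\in(0,1)$. Apply it to
\begin{equation}
F(A)=\ell(AA^\dagger)-\Tr(AA^\dagger),
\end{equation}
regarded as a function of the real and imaginary parts of a $d\times d$ matrix $A$. The gradient is $2(R-\id)A$, whose norm is $2v$ when $AA^\dagger$ is a state.

The set of $A$ with $AA^\dagger\in\Omega$ and $\ell(AA^\dagger)=\ell_\infty$ is compact, so finitely many such neighborhoods cover it. It contains all limit points of $(\rho^{(k)})^{1/2}$. Since $\Delta_k\to0$, the exponents may be increased to a common value. For some $\theta\in(1/2,1)$ and all large $k$, we thus have
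\begin{equation}\label{A3}
\Delta_k^\theta\le C\,v_k .
\end{equation}

If some $\Delta_k$ vanishes, then $v_k=0$ and the sequence is constant from then on. Otherwise, concavity of $y\mapsto y^{1-\theta}$ and Eqs.~(\ref{A1}) and (\ref{A3}) give
\begin{equation}
\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^\theta}\ge c\,v_k .
\end{equation}
Hence $\sum_kv_k<\infty$. By Eq.~(\ref{A2}), the iterates converge to a state $\rho_\infty$, and $R_\infty\rho_\infty=\rho_\infty$. Likewise, convexity of $y\mapsto y^{1-2\theta}$ gives
\begin{equation}\label{A4}
\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{2\theta}}\ge c .
\end{equation}
So $\Delta_k=O(k^{-1-\kappa})$, with $1+\kappa=1/(2\theta-1)>1$.

To exclude a spurious fixed point we use a power-method argument. A related statement for factorized gradient flows appears in Ref.~\cite{long}.

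\emph{Growth lemma. Let $\rho^{(k+1)}=\Lambda_k(\rho^{(k)})$ be full-rank density matrices, where the $\Lambda_k$ are positive linear maps converging to $\Lambda$. Suppose that a matrix $V\ge0$ satisfies $\Lambda^\dagger(Q)=VQ$ for each of its spectral projectors $Q$. Then $V\le\id$.}

Suppose instead that the largest eigenvalue of $V$ is $\lambda>1$, with projector $P$. Let $\lambda'\in[0,\lambda)$ bound the other eigenvalues. Choose $\eta>0$ with $4\eta\le\lambda-\lambda'$ and $\lambda-2\eta>1$. Then choose $n$ such that $\|\Lambda_k^\dagger(Q)-VQ\|\le\eta$ for $k\ge n$ and $Q\in\{P,\id-P\}$.

Since $\rho^{(n)}$ has full rank, some positive multiple $Y_n$ of $P$ satisfies $Y_n\le\rho^{(n)}$. Define $Y_{k+1}=\Lambda_k(Y_k)$. Positivity of the maps gives $0\le Y_k\le\rho^{(k)}$. The numbers $a_k=\Tr(PY_k)$ and $b_k=\Tr[(\id-P)Y_k]$ obey
\begin{align}
a_{k+1}&\ge\lambda a_k-\eta(a_k+b_k),\nonumber\\
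b_{k+1}&\le\lambda'b_k+\eta(a_k+b_k).
\end{align}
Initially $b_n=0<a_n$. By induction, $b_k\le a_k$ and $a_{k+1}\ge(\lambda-2\eta)a_k$ for all $k\ge n$. This contradicts $a_k\le1$ and proves the lemma.

Apply the lemma to $\Lambda_k=\T_{W_k}/\Tr(W_k\rho^{(k)})$. The denominator tends to $1$ because $R_\infty\rho_\infty=\rho_\infty$, so we may take $V=w(R_\infty)$. As $w$ is strictly increasing and $w(1)=1$, we conclude that $R_\infty\le\id$. By Eq.~(\ref{opt}), $\rho_\infty$ is a MaxLik state and $\ell_\infty=\ell_*$.

Suppose now that $\rho_\infty$ has full rank. Then $R_\infty=\id$, so $R_k-\id$ lies in the span of the $\Pi_j$. Let $Z_k$ be the orthogonal projection of $\rho_\infty-\rho^{(k)}$ onto that span. Strong concavity of $\ell$ in the probabilities $p_j$, together with the tangent bound at $\rho^{(k)}$, gives
\begin{equation}
c\|Z_k\|_2^2\le\Delta_k\le\|R_k-\id\|_2\,\|Z_k\|_2 .
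\end{equation}
It follows that $\Delta_k\le C\|R_k-\id\|_2^2$. The smallest eigenvalue of $\rho^{(k)}$ is bounded below, so $\Delta_k\le Cv_k^2$. Equation~(\ref{A1}) now gives geometric decay. This completes the proofs of (b) and (c).

Finally, consider the safeguarded sequence, for which $\ell_\infty=\ell_*$ by Eq.~(\ref{uniform}). A replacement only raises the likelihood, so Eqs.~(\ref{A1}), (\ref{A3}) and (\ref{A4}) remain valid and $\Delta_k=O(k^{-1-\kappa})$. A replacement at step $k$ requires $\Delta_{k-1}>1/k$, which fails for all large $k$. After the last replacement, the sequence is the plain iteration started from a full-rank state.

\section{Convergence of qubit iterations}\label{appB}

Let $G$ be the map (\ref{diluted}) on full-rank qubit states. If $M\rho M=\gamma\rho$, then $(\rho^{1/2}M\rho^{1/2})^2=\gamma\rho^2$. Taking positive square roots shows that $M$ is a multiple of $\id$, and hence that $R=\id$. The fixed points of $G$ are therefore exactly the full-rank MaxLik states.

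Consider first the exceptional case of (d), and group the outcomes by projector. In the basis of the two projectors, $R$ is diagonal with entries $f_i/\rho_{ii}$. The diagonal entries of $G(\rho)$ are proportional to $f_i^2/\rho_{ii}$. Thus $R(G(\rho))\propto R(\rho)^{-1}$ and $G(G(\rho))=\rho$, which gives the assertion. We exclude this case from now on.

Suppose that $G$ has a fixed point $\rho_*$. The distances $D(\rho_*,\rho^{(k)})$ do not increase, and closed $D$-balls are compact. So the iterates have a full-rank limit point $\xi$, and $D(\rho_*,G(\xi))=D(\rho_*,\xi)$. It suffices to show that $\xi$ is a fixed point, since $D(\xi,\rho^{(k)})$ then decreases to zero.

Assume $\xi\ne\rho_*$. For $\tau$ on the segment between them,
\begin{align}
D(\rho_*,\xi)&\le D(\rho_*,G(\tau))+D(G(\tau),G(\xi))\nonumber\\
&\le D(\rho_*,\tau)+D(\tau,\xi)=D(\rho_*,\xi).
\end{align}
Hence $D(\rho_*,G(\tau))=D(\rho_*,\tau)$. Write $\xi-\rho_*$ in the form (\ref{frame}) at $\rho_*$, and let $\tau\to\rho_*$. By Eq.~(\ref{jac}), $|\vec x-2\Gamma\vec x|=|\vec x|$. So $\vec x$ is a sum of eigenvectors of $\Gamma$ with eigenvalues $0$ and $1$.

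If $1$ were an eigenvalue, Eq.~(\ref{trG}) would force $\Gamma$ to have rank one and trace one. All $\vec n_j$ with $g_j>0$ would then be unit vectors lying on one line, so they would take exactly two values. The corresponding $\Pi_j$ would have rank one, which requires $g_0=0$, that is, $\epsilon=\infty$. Moreover, $R(\rho_*)=\id$ would be a positive combination of two rank-one projectors, so these would be orthogonal. This is the excluded case.

Therefore $\Gamma\vec x=0$, which means that $\vec n_j\cdot\vec x$ is the same for all observed outcomes. So is the ratio
\begin{equation}
\frac{\Tr(\Pi_j\xi)}{\Tr(\Pi_j\rho_*)}=1+x_0+\vec n_j\cdot\vec x .
\end{equation}
Thus $R(\xi)$ is a multiple of $R(\rho_*)=\id$, and $\xi$ is a fixed point.

Suppose next that $G$ has no fixed point. We use Beardon's theorem \cite{beardon}: if a self-map of a bounded, open, strictly convex subset of $\mathbb R^n$ is nonexpansive in Hilbert's metric and has no fixed point, then all its orbits converge to a single boundary point. So $\rho^{(k)}$ converges to a pure state, which we write as $\xi=\ket0\bra0$.

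All observed outcomes have positive probability in $\xi$. Otherwise some of the $\Pi_j$ are multiples of $\ket1\bra1$. Then $M_k=(g/y_k)\ket1\bra1+O(1)$, where $g>0$ is their total weight and $y_k=\bra1\rho^{(k)}\ket1\to0$. It follows that
\begin{equation}
\big\|(\rho^{(k)})^{1/2}M_k\ket1\big\|\ge g\,y_k^{-1/2}-O(1)\to\infty ,
\end{equation}
while $(\rho^{(k)})^{1/2}M_k\ket0$ stays bounded. This gives $\bra0\rho^{(k+1)}\ket0\to0$, a contradiction.

Consequently $M_k\to M(\xi)$, and $M(\xi)\,\xi\,M(\xi)\propto\xi$. The vector $\ket0$ is thus an eigenvector of $M(\xi)$, with eigenvalue $\Tr[M(\xi)\xi]=1$. The growth lemma applies to
\begin{equation}
\Lambda_k(Y)=\frac{M_kYM_k}{\Tr(M_k\rho^{(k)}M_k)},\qquad V=M(\xi)^2 .
\end{equation}
It gives $M(\xi)\le\id$, and hence $R(\xi)\le\id$. By Eq.~(\ref{opt}), $\xi$ is a MaxLik state. This proves (d).

\end{document}
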